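\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{\par\noindent\textsc{Proof.}\ }{\hfill$\Box$\par\medskip}

\newcommand{\QA}{\mathcal{QA}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\false}{\mathtt{false}}
\newcommand{\true}{\mathtt{true}}
\newcommand{\simp}{\Leftrightarrow}
\newcommand{\prop}{\Rightarrow}
\newcommand{\at}[1]{\mathit{#1}}
\newcommand{\monus}{\mathbin{\dot{-}}}

\title{The Rule Replacement Problem in CHR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The unfoldings of a rule can be added to a Constraint Handling Rules (CHR)
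program without changing its qualified answers. Deleting the original rule
afterwards may change them, and the known conditions which allow this
replacement are only sufficient. We ask whether its correctness can be decided
exactly, under the operational semantics with a token store.

For terminating and confluent programs without function symbols or initial
annotations, the answer depends on the arity of the constraints. For
propositional programs the problem is decidable, and it is EXPSPACE-complete
when the replaced rule is not a propagation rule. With unary constraints it is
undecidable. With binary constraints it is undecidable even if the transformed
program is also confluent and there is only one propagation rule, with a single
head. As a consequence, it is undecidable whether two terminating and confluent
CHR programs have the same answers for all goals. Thus the well-known decision
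procedure for operational equivalence cannot be extended to this setting.
Finally, without confluence, correctness is undecidable already for weakly safe
rules of terminating propositional programs which have only simplification
rules.
\end{abstract}

\section{Introduction}

Constraint Handling Rules (CHR) \cite{Fru98} is a committed-choice language
whose rules rewrite multisets of constraints. A propagation rule adds
constraints and removes none. To keep it from firing forever, the operational
semantics records in a token store the constraints to which it has already been
applied \cite{Abd97,DSGH04}.

Gabbrielli, Meo and Tacchella \cite{GMT08} defined unfolding for this semantics
and proved that the unfoldings of a rule $r$ can always be added to the
program. To optimize the program one would also like to delete $r$, and they
gave two conditions which permit this. \emph{Safe} replacement is correct in
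every program, but it applies to few rules. \emph{Weakly safe} replacement only
asks for one unfolding whose guard is equivalent to that of $r$, and it is
correct in terminating and confluent programs. The conditions were refined with
Wiklicky in \cite{GMTW15}. None of them is necessary.

In this paper we consider the exact problem: \emph{given a terminating program
and one of its rules, can one decide whether replacing the rule by its
unfoldings preserves the qualified answers of all goals?}

For confluent programs there is a good reason to expect a positive answer.
Abdennadher and Fr\"uhwirth \cite{AF99} gave a test for the operational
equivalence of terminating and confluent programs, which runs the head and the
guard of each rule in both programs and compares the results. It is regarded as
a distinctive feature of CHR, and it is usually quoted with no restriction on
the kind of rules \cite{SWSK10,Fru15}. The token store, however, changes the
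situation. A goal starts with no tokens, and therefore a constraint in a goal
always comes together with what it propagates. Later in a computation the same
constraint can occur after these consequences have been consumed. A rule can be
needed only in such later states.

We prove the following results. The input programs are ordinary CHR programs,
with no function symbols and with every variable of a rule occurring in its
head.
\begin{enumerate}
\item With binary constraints, correctness is $\Pi^0_1$-complete, even if the
program is terminating and confluent both before and after the replacement and
has one single-headed propagation rule (Theorem~\ref{thm:binary}). Hence
equivalence on goals of terminating and confluent programs is undecidable
(Corollary~\ref{cor:equiv}).
\item With unary constraints, correctness is $\Pi^0_1$-complete for terminating
and confluent input programs (Theorem~\ref{thm:unary}).
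\item For terminating and confluent propositional programs, correctness is
decidable. It is EXPSPACE-complete if the replaced rule is not a propagation
rule (Theorem~\ref{thm:prop}).
\item If confluence is not assumed, correctness is $\Pi^0_1$-complete for weakly
safe rules of terminating propositional programs made of simplification rules
(Theorem~\ref{thm:weak}).
\end{enumerate}

Section~\ref{sec:prelim} recalls the semantics and the unfolding operation.
Section~\ref{sec:criterion} reduces correctness, for terminating and confluent
programs, to a property of reachable final states.
Sections~\ref{sec:binary}--\ref{sec:weak} prove the four results in the order
given above, and Section~\ref{sec:concl} discusses related work and what remains
open.

\section{Preliminaries}\label{sec:prelim}

In this section we fix the notation, following \cite{GMT08}. The built-in
constraints are conjunctions of equations, $\true$ and $\false$, interpreted in
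Clark's equality theory $CT$. User-defined constraints are called \emph{atoms}.
We write $a^k$ for $k$ copies of the atom $a$.

\subsection{Syntax and semantics}

An \emph{annotated rule} has the form
\[ r@H_1\setminus H_2\simp D\mid B;T. \]
Here $r$ is a name. The head consists of the sequences $H_1$ of kept atoms and
$H_2$ of removed atoms, which are not both empty. The guard $D$ is a built-in
constraint. The body $B$ contains built-in constraints and atoms with distinct
identifiers, and $T$ is a local store of tokens on these identifiers.

The rule is a \emph{simplification} rule if $H_1$ is empty, and a
\emph{propagation} rule, written with $\prop$, if $H_2$ is empty. It is
\emph{failing} if $B$ contains $\false$. A \emph{token} $v@i_1,\dots,i_l$
consists of the name of a propagation rule and of the identifiers of distinct
atoms whose predicate symbols are those of its head.

A program is a finite set of rules, in which rules with the same name have the
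same head. It is \emph{plain}, that is, an ordinary CHR program, if the names
are distinct and the local stores are empty. It is \emph{function-free} if all
its terms are variables, and \emph{range-restricted} if each variable of a rule
occurs in its head. It is \emph{propositional} if its atoms are nullary and it
has no guards or equations.

A \emph{state} is either the failed state or a triple $\langle S,C,T\rangle$,
where $S$ is a finite set of identified atoms, $C$ is a satisfiable built-in
constraint and $T$ is a set of tokens on $S$. A rule as above, renamed apart and
with head variables $x$, \emph{applies} to a sequence $(K_1,K_2)$ of distinct
atoms of $S$ if
\[ CT\models C\rightarrow\exists_x\,((K_1,K_2)=(H_1,H_2)\wedge D) \]
and, in the case of a propagation rule, the corresponding token is not in the
state. A \emph{step} removes $K_2$ and the tokens which mention it, and adds the
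body atoms and the local tokens, with fresh identifiers. For a propagation rule
it also records the token just used. Finally it conjoins the matching equations
and the built-in constraints of the body to $C$, and fails if the result is
unsatisfiable. A state is \emph{final} if it is failed or no rule applies to it.

States are taken up to renaming of identifiers and up to the usual equivalence
\cite{RBF09}. This allows renaming of local variables, substitution of equals,
and logical equivalence of the built-in stores once the local variables which
occur in no atom are quantified. The \emph{answer} of a state is obtained by
forgetting identifiers and tokens, while multiplicities of atoms are retained.
The answer of the failed state is $\false$.

A \emph{goal} $G$ is a multiset of atoms and built-in constraints, and
determines an initial state with an empty token store. The set $\QA_P(G)$ of
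\emph{qualified answers} consists of the answers of the final states reachable
from it in $P$. A non-failed final state which is reachable from some goal is
called an \emph{outcome} of $P$.

A program is \emph{terminating} if no state has an infinite derivation. It is
\emph{well-behaved} if it is terminating and confluent, so that every state,
whatever its token store, reaches exactly one final state.

Our derivations are the normal derivations of the semantics $\omega'_t$ of
\cite{GMT08}, in which built-in constraints are solved at once. They yield all
the qualified answers \cite[Proposition 4.7]{GMT08}. The lower bounds do not
depend on this convention. Our termination arguments also work when solving is
delayed, and confluence carries over because solving the pending constraints in
every state turns a derivation into a normal one.

\subsection{Unfolding and replacement}

Let the body of $r$ contain atoms $(S_1,S_2)$ which match the head
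$H_1'\setminus H_2'$ of a rule $v$, when the guard and the built-in body
constraints of $r$ are assumed. Suppose that the local store of $r$ has no token
for this match. The \emph{unfolding} of $r$ with $v$
\cite[Definition 4.1]{GMT08} has the name and the head of $r$. Its guard is that
of $r$ together with those instantiated guard constraints of $v$ which do not
follow from the assumptions, and it must be satisfiable. In its body $S_2$ is
replaced by the body of $v$ and the matching equations. Its local store is
updated as in a step with $v$. We denote by $\at{Unf}_P(r)$ the set of all
unfoldings of $r$ with rules of $P$, and we use the following result.

\begin{proposition}[{\cite[Proposition 4.8]{GMT08}}]\label{prop:sim}
The state produced by a step with an unfolding of $r$ with $v$ is also produced
by a step with $r$ followed, unless this step fails, by a step with $v$.
\end{proposition}

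\begin{definition}\textsc{(Correct replacement).}\rm\
For $r\in P$ let $P[r]=(P\setminus\{r\})\cup\at{Unf}_P(r)$. The replacement of
$r$ is \emph{correct} if $\QA_P(G)=\QA_{P[r]}(G)$ for every goal $G$. The rule
$r$ is \emph{weakly safe} if some rule of $\at{Unf}_P(r)$ has a guard equivalent
to that of $r$.
\end{definition}

By Proposition~\ref{prop:sim}, if $P$ terminates then so does $P[r]$. In a
terminating program the derivation tree of a goal is finite, so its qualified
answers can be computed. Therefore incorrectness, and more generally the
existence of a goal which distinguishes two terminating programs, is
semi-decidable. This is the upper bound in all our $\Pi^0_1$-completeness
statements. Termination and confluence are promises on the input, and our
reductions only produce inputs which satisfy them.

For two of the reductions we fix a deterministic two-counter machine $\M$, with
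initial state $q_0$ and halting state $h\neq q_0$, such that the set of $n\geq1$
for which $\M$ halts from the counters $(n,0)$ is $\Sigma^0_1$-complete
\cite{Min67}. Each state $q\neq h$ has one instruction. An \emph{increment} adds
one to counter $i$ and goes to $q'$. A \emph{test} goes to $q'$ if counter $i$
is zero, and otherwise decrements it and goes to $q''$.

\section{A criterion for correct replacement}\label{sec:criterion}

In a well-behaved program a replacement can only go wrong by stopping a
computation too early. The next lemma makes this precise.

\begin{lemma}\label{lem:crit}
Let $P$ be well-behaved and $r\in P$.
\begin{enumerate}
\item The replacement of $r$ is correct if and only if every outcome $\sigma$ of
$P[r]$ has the same answer as the final state reached from $\sigma$ in $P$.
\item If $r$ applies to no outcome of $P[r]$, then the replacement is correct.
The converse holds when $r$ is not a propagation rule.
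\end{enumerate}
\end{lemma}

\begin{proof}
Let $G$ be a goal. The set $\QA_P(G)$ has one element, and $\QA_{P[r]}(G)$ is not
empty since $P[r]$ terminates. Let $\sigma$ be a final state reached from $G$ in
$P[r]$. By Proposition~\ref{prop:sim} it is also reachable from $G$ in $P$.
Hence the element of $\QA_P(G)$ is the answer of the final state reached from
$\sigma$ in $P$. This proves (1).

If $r$ does not apply to $\sigma$, then $\sigma$ is already final in $P$. If $r$
applies to $\sigma$ and is not a propagation rule, then it applies to every
state with the same answer, and so none of these states is final in $P$. Thus
(2) follows from (1).
\end{proof}

A weakly safe rule has an unfolding which applies whenever the rule does. So (2)
contains the correctness of weakly safe replacement in well-behaved programs
\cite[Theorem 7.4]{GMT08}.

If all states were reachable the criterion would be easy to check. The
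\emph{minimal state} of a rule has its head as atoms, its guard as built-in
store, and no tokens. The following is the minimal state argument of
\cite{AF99,AF04}, adapted to replacement.

\begin{proposition}\label{prop:min}
Let $P$ be well-behaved and let $r\in P$ be a non-propagation rule whose guard
is satisfiable and uses only head variables. Then $P$ and $P[r]$ give the same
answers from every \emph{state} if and only if some non-propagation rule of
$P[r]$ applies to the minimal state of $r$. If $P$ has no propagation rules,
this condition is equivalent to correctness.
\end{proposition}

\begin{proof}
The proof of Lemma~\ref{lem:crit} works from any starting state. A
non-propagation rule which applies to the minimal state applies wherever $r$
does, and then $r$ applies to no final state of $P[r]$. If there is no such
rule, add all possible tokens to the minimal state. The result is final in
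$P[r]$, and $r$ applies to it. When there are no propagation rules this state is
the initial state of a goal.
\end{proof}

The state used in this proof can be created by a rule with a local token store,
but in general not by a goal. The next example shows that running the minimal
states as goals does not settle correctness either.

\begin{example}\label{ex:small}\rm
Let $P$ consist of the rules
\[
\begin{array}{lll}
t\prop a, & a,c\simp b, & r@\,t,b\simp\false,\\
a,a\simp\false,\quad & a,b\simp\false,\quad & b,b\simp\false.
\end{array}
\]
Here $P[r]=P\setminus\{r\}$. Count the atoms $a$, the atoms $b$, and the atoms
$t$ without a token. Non-failing steps preserve the total. If it is at least
two, then every maximal derivation fails in both programs. Otherwise each state
has at most one successor. So both programs are well-behaved.

Each head, used as a goal, has the same answer in the two programs. In
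particular $t,b$ fails without $r$, because $t$ propagates $a$. Nevertheless the
goal $t,c$ fails in $P$ and has the answer $t,b$ in $P[r]$.
\end{example}

\section{Replacement between well-behaved programs}\label{sec:binary}

We now put a whole computation of $\M$ in the place of the step from $a$ to $b$
in Example~\ref{ex:small}. Counter values are positions in a list of $\at{succ}$
atoms, and each instruction consumes an atom $\at{tick}$. Each state $q$ of $\M$
is a binary predicate, whose atoms we call \emph{control atoms}. A goal cannot
usefully supply its own control atom, since this would collide with the
propagated one.

The program $P_0$ has a single propagation rule,
\[ \at{boot}@\,\at{start}(Z,X)\prop q_0(X,Z). \]
It has the following \emph{machine rules} for an instruction on the first
counter at state $q$, and symmetric ones for the second counter:
\[
\begin{array}{lr@{\;\setminus\;}l}
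\mbox{increment:} & \at{succ}(X,X') & q(X,Y),\at{tick}\simp q'(X',Y),\\
\mbox{test:} & \at{start}(X,W) & q(X,Y),\at{tick}\simp q'(X,Y),\\
 & \at{succ}(X',X) & q(X,Y),\at{tick}\simp q''(X',Y).
\end{array}
\]
Finally it has the following failing rules, where $q$ and $\bar q$ range over all
states of $\M$:
\[
\begin{array}{ll}
q(X,Y),\bar q(X',Y')\simp\false, & \at{start}(Z,W),\at{start}(Z',W')\simp\false,\\
\at{succ}(X,Y),\at{succ}(X,Y')\simp\false,\quad & \at{succ}(X,Y),\at{succ}(X',Y)\simp\false,\\
\at{start}(Z,W),\at{succ}(X,Z)\simp\false, & \at{start}(Z,W),\at{stop}(X,Y)\simp\false,\\
\at{stop}(X,Y)\simp X=Y\mid\false.
\end{array}
\]
For $n\geq1$ let $P_n=P_0\cup\{r_n\}$, where $r_n$ is the rule
\[
\at{start}(X_0,X_n),\at{succ}(X_0,X_1),\dots,\at{succ}(X_{n-1},X_n)\setminus h(X,Y)
\simp\at{stop}(X_0,X_n).
\]
The rule $r_n$ has exactly one unfolding, which is failing and has the guard
$X_0=X_n$. Wherever it applies, so does
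$\at{start}(Z,W),\at{succ}(X,Z)\simp\false$. Hence \emph{$P_n[r_n]$ and $P_0$ have
the same steps}.

\begin{lemma}\label{lem:wb}
The program $P_n$ is well-behaved for every $n\geq0$.
\end{lemma}

\begin{proof}
Call a $\at{start}$ atom \emph{unmarked} if it has no token. Give weight $2$ to
ticks and to unmarked $\at{start}$ atoms, weight $1$ to control atoms, and weight
$0$ to the other atoms. Every non-failing step decreases the total weight, so
$P_n$ terminates.

Call a state \emph{doomed} if it is failed or one of the following holds:
\begin{enumerate}
\item[(a)] a failing rule applies;
\item[(b)] it contains a control atom and an unmarked $\at{start}$ atom;
\item[(c)] $n\geq1$ and $r_n$ applies.
\end{enumerate}
We check that every successor of a doomed state is doomed. A step with $r_n$
produces a state with both $\at{start}$ and $\at{stop}$, which satisfies (a). The
rule $\at{boot}$ and the machine rules remove no $\at{start}$, $\at{succ}$,
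$\at{stop}$ or $h$ atom and do not decrease the number of control atoms. So they
preserve (a) and (c). Machine rules preserve (b), and a $\at{boot}$ step from (b)
produces a second control atom, which gives (a). Since the only final doomed
state is the failed one, every maximal derivation from a doomed state fails.

A state which is not doomed has at most one $\at{start}$ atom and at most one
control atom. Identify the terms whose equality is entailed by the built-in
store. Then the $\at{succ}$ atoms define a partial injective function, and the
first argument of $\at{start}$ has no predecessor. If $\at{boot}$ applies there is
no control atom, and no other step is possible. Otherwise at most one machine
rule applies, and its match is unique except for the choice of a tick. Ticks
carry no tokens, so the state has at most one successor. It follows that every
state reaches exactly one final state.
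\end{proof}

\begin{lemma}\label{lem:halt}
The rule $r_n$ applies to some outcome of $P_0$ if and only if $\M$ halts from
$(n,0)$.
\end{lemma}

\begin{proof}
Assume that $\M$ halts after $k$ instructions, with its counters bounded by
$m\geq n$. From the goal
\[
\at{start}(Z_0,Z_n),\ \at{succ}(Z_0,Z_1),\dots,\at{succ}(Z_{m-1},Z_m),\ \at{tick}^k
\]
the rule $\at{boot}$ and $k$ machine steps lead to a non-failed final state with
an $h$ atom. The rule $r_n$ applies to this state.

Conversely, let a goal $G$ lead in $P_0$ to an outcome to which $r_n$ applies. No
state of the derivation is doomed for $P_0$. No step creates or removes a
$\at{start}$ or $\at{succ}$ atom, or identifies two terms of $G$. Hence $G$
contains exactly one atom $\at{start}(z_0,z)$. This atom is initially unmarked,
so by (b) the goal contains no control atom.

Let $z_0,z_1,\dots$ be the path along the $\at{succ}$ atoms. Its elements are
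distinct, because $\at{succ}$ is injective and $z_0$ has no predecessor. Since
$r_n$ applies at the end, $z=z_n$. The first step is therefore $\at{boot}$, and
it produces $q_0(z_n,z_0)$. By induction, each later step replaces the control
atom $q(z_i,z_j)$ by the atom which represents the successor of the
configuration $(q,i,j)$ of $\M$. The outcome contains an $h$ atom, so $\M$ halts.
\end{proof}

\begin{theorem}\label{thm:binary}
Correctness of replacement is $\Pi^0_1$-complete for the pairs $(P,r)$ such that
$P$ and $P[r]$ are both well-behaved. This holds even if $P$ is plain,
function-free and range-restricted, its atoms have arity at most two, and its
only propagation rule has a single head.
\end{theorem}

\begin{proof}
The program $P_n[r_n]$ has the same steps as $P_0$. By Lemma~\ref{lem:wb} both
$P_n$ and $P_n[r_n]$ are well-behaved. By Lemmas~\ref{lem:crit}
and~\ref{lem:halt} the replacement of $r_n$ is correct if and only if $\M$ does
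not halt from $(n,0)$.
\end{proof}

\begin{corollary}\label{cor:equiv}
It is $\Pi^0_1$-complete to decide whether two plain well-behaved programs have
the same qualified answers for all goals, even if one of them is the fixed
program $P_0$. Consequently, no recursively enumerable set of answer-preserving
transformation steps connects all equivalent well-behaved programs.
\end{corollary}

\begin{proof}
The programs $P_n$ and $P_0$ are equivalent if and only if $\M$ does not halt
from $(n,0)$. A set of transformation steps as in the statement would allow us
to enumerate these $n$.
\end{proof}

\section{Unary constraints}\label{sec:unary}

If only the input program is required to be confluent, binary constraints are
not needed. We first describe a simple way to obtain confluence. A plain program
is \emph{switched} if a nullary atom $g$ occurs once in the kept head of each
rule and nowhere else.

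\begin{lemma}\label{lem:switch}
Let $Q$ be switched and terminating, and let $P=Q\cup\{r@\,g\simp\false\}$. Then
$P$ is well-behaved and $P[r]=Q$. The replacement of $r$ is incorrect if and
only if some outcome of $Q$ contains $g$.
\end{lemma}

\begin{proof}
The program $P$ terminates because $Q$ does and $r$ is failing. A state without
$g$ is final. A state with $g$ is not final in $P$, and it keeps $g$ until it
fails. Thus $P$ is confluent. The body of $r$ has no atoms, so $r$ has no
unfoldings. The last claim is Lemma~\ref{lem:crit}(2).
\end{proof}

We use two classical results. First, given polynomials
$p,q\in\N[x_1,\dots,x_k]$, it is $\Sigma^0_1$-complete to decide whether
$p(\xi)\leq q(\xi)$ for some $\xi\in\N^k$. This is Hilbert's tenth problem
\cite{Mat93}, after writing the square of a polynomial as $p-q$.

Second, from $q$ one can construct a Petri net $\mathcal N$ with distinguished
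places $o_0,\dots,o_k$ whose reachable markings, restricted to these places, are
exactly the tuples $(y,\xi)$ with $y\leq q(\xi)$ \cite{Hac76}. To avoid confusion
with the token store, we call the tokens of a net \emph{pebbles}. By adding a
start place we can assume that the initial marking is one pebble on a place
which is not distinguished. We also assume that every transition has an arc.

The difficulty is that a goal can contain any atoms, and so it could supply
pebbles which the net never produced. We prevent this by giving each pebble a
name. A name can be spent only once and only together with a certificate, and
the certificate propagates the obligation to produce a pebble with that name.

\begin{theorem}\label{thm:unary}
Correctness of replacement is $\Pi^0_1$-complete for plain, well-behaved,
function-free and range-restricted programs whose atoms have arity at most one.
\end{theorem}

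\begin{proof}
\textbf{The program.} Extend $\mathcal N$ with the following transitions.
\begin{itemize}
\item $\at{init}$ has no input and produces the initial marking.
\item $\at{out}_i$ removes a pebble from $o_i$, for $1\leq i\leq k$.
\item $\at{pay}$ removes a pebble from $o_0$.
\item $\at{drop}_\pi$ removes a pebble from $\pi$, for each place
$\pi\notin\{o_1,\dots,o_k\}$.
\end{itemize}
The switched program $Q$ has, for each place $\pi$, the rule
\begin{equation}\label{eq:cert}
g,\at{cert}_\pi(X)\prop\at{new}_\pi(X).
\end{equation}
For each transition with input places $\pi_1,\dots,\pi_l$ and output places
$\pi'_1,\dots,\pi'_m$, listed with multiplicity, it has the \emph{transition rule}
\[
\begin{array}{l}
g,\ (\at{cert}_{\pi_i}(X_i))_{i\leq l}\ \setminus\
(\at{peb}_{\pi_i}(X_i))_{i\leq l},\ (\at{new}_{\pi'_j}(Y_j))_{j\leq m}\\[2pt]
\qquad\simp\ (\at{used}_{\pi_i}(X_i))_{i\leq l},\ (\at{peb}_{\pi'_j}(Y_j))_{j\leq m}.
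\end{array}
\]
In addition, the rule of $\at{init}$ produces a nullary atom $\at{once}$, the rule
of $\at{out}_i$ produces a nullary atom $x_i$, and the rule of $\at{pay}$ has a
nullary atom $\at{debt}$ in its removed head.

Each power $x^m$ is a combination, with coefficients in $\N$, of the falling
factorials $(x)_j=x(x-1)\cdots(x-j+1)$. So we can write
$p=\sum_\alpha\lambda_\alpha\prod_i(x_i)_{\alpha_i}$ with positive integers
$\lambda_\alpha$. For each $\alpha$ in this sum we add the rule
\begin{equation}\label{eq:debt}
g,x_1^{\alpha_1},\dots,x_k^{\alpha_k}\prop\at{debt}^{\lambda_\alpha}.
\end{equation}
On one atom $g$ and $\xi_i$ copies of each $x_i$, these rules produce exactly
$p(\xi)$ debts. Finally we add $g\setminus H\simp\false$ for each of the heads
\[
\at{new}_\pi(X),\qquad\at{peb}_\pi(X),\qquad\at{debt},\qquad
(\at{used}_\pi(X),\at{used}_\pi(X)),\qquad(\at{once},\at{once}).
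\]

No rule creates $g$ or $\at{cert}$ atoms, so from any state the rules
(\ref{eq:cert}) fire finitely often. Give weight $2$ to $\at{new}$ atoms and
weight $1$ to $\at{peb}$ atoms. Each transition rule decreases the total weight,
and only the rules (\ref{eq:cert}) increase it. Hence finitely many atoms $x_i$
are created, and the rules (\ref{eq:debt}) fire finitely often. Thus $Q$
terminates. By Lemma~\ref{lem:switch} it remains to show that $Q$ has an outcome
containing $g$ if and only if $p(\xi)\leq q(\xi)$ for some $\xi$.

\smallskip\noindent\textbf{From a solution to an outcome.}
Let $p(\xi)\leq q(\xi)$. In the extended net fire $\at{init}$, reach a marking
which restricts to $(p(\xi),\xi)$, and empty it by firing $\at{out}$, $\at{pay}$
and $\at{drop}$ transitions in this order. Take the goal which consists of $g$
and of one atom $\at{cert}_\pi(Z)$, with its own variable $Z$, for each pebble
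which this sequence produces on a place $\pi$.

Apply all the instances of (\ref{eq:cert}) and follow the sequence with the
transition rules. After the $\at{out}$ steps apply all the instances of
(\ref{eq:debt}), which produce just the $p(\xi)$ debts that the $\at{pay}$ steps
need. The last state contains $g$, one atom $\at{once}$, the certificates,
pairwise distinct $\at{used}$ atoms and the atoms $x_i$. It has all its tokens,
so it is an outcome.

\smallskip\noindent\textbf{From an outcome to a solution.}
Consider a derivation from a goal to an outcome containing $g$, and identify the
terms which the goal makes equal. No failing rule is used in the derivation, and
none applies at its end. Fix a place $\pi$ and a term $z$. Every atom
$\at{peb}_\pi(z)$ is eventually removed, and its removal leaves a permanent atom
$\at{used}_\pi(z)$. Hence at most one atom $\at{peb}_\pi(z)$ occurs in the whole
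derivation.

Assume that one occurs. The step which removes it needs $\at{cert}_\pi(z)$, and
this atom stays until the end. So rule (\ref{eq:cert}) fires on it at some time.
The resulting atom $\at{new}_\pi(z)$ must be removed by a transition rule, which
creates an atom $\at{peb}_\pi(z)$. By uniqueness, this is the atom we started
from. We conclude that the goal contains no $\at{peb}$ atoms.

The applications of transition rules therefore form a firing sequence of the
extended net from the empty marking to the empty marking. Because of $\at{once}$,
it contains $\at{init}$ at most once. Let $\xi_i$ be the number of $\at{out}_i$
steps and $y$ the number of $\at{pay}$ steps. Delete all $\at{out}$, $\at{pay}$ and
$\at{drop}$ steps, and move $\at{init}$ to the front, inserting it if it is absent.
This shows that $\mathcal N$ reaches a marking with exactly $\xi_i$ pebbles on
$o_i$, for $i\geq1$, and at least $y$ pebbles on $o_0$. Hence $y\leq q(\xi)$.

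On the other hand, the outcome contains $g$ and at least $\xi_i$ copies of each
$x_i$. So at least $p(\xi)$ debts were produced, and all of them were removed by
$\at{pay}$ steps. Thus $p(\xi)\leq y\leq q(\xi)$.
\end{proof}

\section{Propositional programs}\label{sec:prop}

The previous proof needs names to keep a goal from supplying resources. Without
names the freedom of the goal makes the problem decidable, although the token
store still performs exact multiplications.

In this section $P$ is plain and propositional, $r\in P$ and
$Q=P\setminus\{r\}$. Let $\Sigma$ be the set of atoms of $P$, and let $n\geq2$
bound the number of their occurrences in $P$. Other atoms and satisfiable
built-in constraints in a goal are inert, and we ignore them. Multisets are
vectors in $\N^\Sigma$, operations on them are componentwise, and $|s|$ is the
size of $s$.

An \emph{instance} of a propagation rule $v$ in $s$ is a sequence of distinct
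atoms of $s$ which matches its head. The number $N_v(s)$ of instances is a
polynomial in $s$ with integer coefficients. It is monotone and at most $|s|^n$.
We write $B_v$ for the body of $v$.

\subsection{The outcomes of a propositional program}

Call $s$ \emph{closed} for a program if it contains neither the head of a
non-propagation rule nor the head of a failing rule. For $a\in\Sigma$ let
\[ \Delta_a(s)=\sum_v\bigl(N_v(s+a)-N_v(s)\bigr)B_v, \]
where $v$ ranges over the non-failing propagation rules of $Q$. This is the sum
of the bodies of the instances which involve a new atom $a$. In particular it is
monotone in $s$.

We describe derivations by pairs $(s,t)$ of multisets. Intuitively, $s$ contains
atoms which will never be removed, and $t$ contains atoms which have still to be
dealt with.

\begin{definition}\textsc{(Moves).}\rm\
The moves of $Q$ are
\[
\begin{array}{lll}
\textbf{Gain} & (s,t)\leadsto(s,t+x) & \mbox{for any }x\in\N^\Sigma,\\
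\textbf{Freeze} & (s,t+a)\leadsto(s+a,t+\Delta_a(s)) & \mbox{for }a\in\Sigma,\\
\textbf{Fire} & (s,t+H_2)\leadsto(s,t+B) & \mbox{if }H_1\leq s+t,
\end{array}
\]
where $H_1\setminus H_2\simp B$ is a non-failing rule of $Q$ with $H_2\neq0$.
\end{definition}

\begin{lemma}\label{lem:moves}
A multiset $s$ is the answer of an outcome of $Q$ if and only if it is closed
for $Q$ and $(0,0)\leadsto^*(s,0)$.
\end{lemma}

\begin{proof}
Given a sequence of moves, take the sum of its gains as the goal. We construct a
derivation in which the state corresponding to $(s',t)$ consists of the frozen
atoms $s'$, the atoms $t$, and the gains still to come. Its tokens are those of
the instances of non-failing propagation rules among the frozen atoms. A Gain
needs no step, and a Fire is one step. For a Freeze we declare an atom $a$
frozen and apply all the new instances of non-failing propagation rules among
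the frozen atoms. At the end all atoms are frozen. Since $s$ is closed, the state
is final.

Conversely, take a derivation from a goal $G$ to an outcome with answer $s$. The
outcome has no token of a failing rule, so $s$ is closed. Call its atoms
\emph{survivors}. We construct moves so that, after each step, the first
component consists of the survivors created so far. The second component
consists of the other atoms present, together with the bodies of the instances
on those survivors which have not been applied yet.

Initially we gain $G$ and freeze its survivors. A non-propagation step removes no
survivor and is matched by a Fire. A propagation step on survivors alone needs
no move, since its body is already counted. Any other propagation step is
matched by gaining its body. In each case we then freeze the survivors which the
step has created. In the outcome there are only survivors and every instance has
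been applied, so we reach $(s,0)$.
\end{proof}

We now shorten sequences of moves by Rackoff's induction on the number of
components \cite{Rac78}. The effect $\Delta_a(s)$ of a move is unbounded, so we
have to make $s$ smaller along with the sequence. For $M\geq1$ the \emph{type} of
$s$ is the pair $(\min(s,n),\,s\bmod M)$. We write $s'\preceq_M s$ if $s'\leq s$
and the two vectors have the same type. In this case they contain the same heads
of rules of $P$. Let
\[ L(M)=\bigl((n+1)M\bigr)^{n(4n^2)^n}. \]

\begin{lemma}\label{lem:short}
If $(0,0)\leadsto^*(s,0)$ and $M\geq1$, then $(0,0)\leadsto^*(s',0)$ for some
$s'\preceq_M s$ by a sequence with at most $L(M)$ Freeze and Fire moves.
\end{lemma}

\begin{proof}
Let $\monus$ be subtraction truncated at zero. For a Freeze or Fire move $\mu$
define, respectively,
\[
\begin{array}{ll}
e_\mu=a,\quad & \varphi_\mu(s,t)=(t\monus a)+\Delta_a(s),\\
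e_\mu=0, & \varphi_\mu(s,t)=\max(t\monus H_2,\,H_1\monus s)+B.
\end{array}
\]
The move $\mu$, preceded and followed by gains, leads from $(s,t)$ to
$(s+e_\mu,t')$ if and only if $t'\geq\varphi_\mu(s,t)$. The definitions give two
properties.
\begin{enumerate}
\item[(a)] The component $b$ of $\varphi_\mu(s,t)$ depends on $t$ only through
$t(b)$, is monotone in $t(b)$, and is at most $t(b)+2n(|s|+1)^n$.
\item[(b)] If $s'\preceq_M s$, then $\varphi_\mu(s',t)\leq\varphi_\mu(s,t)$ and
$s'+e_\mu\preceq_M s+e_\mu$.
\end{enumerate}

For $I\subseteq\Sigma$, an \emph{$I$-run} of length $m$ is a sequence
$(s_0,t_0),\dots,(s_m,t_m)$ with $s_0=0$ and $t_j\in\N^I$, such that for each
$j<m$ some $\mu$ satisfies $s_{j+1}=s_j+e_\mu$ and
$t_{j+1}\geq\varphi_\mu(s_j,t_j)$ on $I$. The $\Sigma$-runs describe exactly the
sequences of moves from $(0,0)$.

By (b), the prefix which ends in $(s_i,t_i)$ can be replaced by any $I$-run which
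ends in $(s',t_i)$ with $s'\preceq_M s_i$. The later moves and the later $t_j$ are
kept, and each later $s_j$ is replaced by a vector $\preceq_M s_j$. In particular,
if $i<j$, $t_i=t_j$, and $s_i$ and $s_j$ have the same type, then we can
\emph{cut} the part between $i$ and $j$.

There are at most $L_0=((n+1)M)^n$ types. Put $L_k=L_{k-1}^{4n^2}$. We prove by
induction on $k=|I|$ that, if an $I$-run ends in $(s,t)$, then an $I$-run of
length at most $L_k$ ends in $(s',t)$ for some $s'\preceq_M s$. For $k=0$ it is
enough to cut until all types are distinct.

Let $k>0$, $L=L_{k-1}$ and $E=L^{2n+2}$. Let $i$ be the last position at which
$t_i(b)\geq E$ for some $b\in I$. Apply the inductive hypothesis to the prefix up
to $i$, regarded as an $(I\setminus\{b\})$-run. We obtain a run of length at most
$L$, in which all first components have size at most $L$.

Restore the component $b$ in this run by starting from $0$ and taking the least
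permitted value at each step. By (a) each step adds at most
$2n(L+1)^n\leq L^{2n+1}$. The last value is therefore at most $E$, and we may
raise it to $t_i(b)$. Replace the prefix by the resulting $I$-run.

After this prefix all the components of the vectors $t_j$ are smaller than $E$.
By cutting we leave at most $L_0E^n$ positions there. If the position $i$ does not
exist, we cut the whole run in the same way. In both cases the length is at most
\[ L+L_0E^n\leq L^{2n^2+2n+2}\leq L^{4n^2}=L_k. \]
The lemma is the case $I=\Sigma$, since $|\Sigma|\leq n$ and $L_n=L(M)$.
\end{proof}

\subsection{Replacing a propagation rule}

A propagation rule can be superfluous even though it applies to an outcome.

\begin{example}\rm
The program $\{r@\,a,a\prop b,\ \ b,b\simp\true\}$ is well-behaved, and $r$ has no
unfoldings. On $k$ copies of $a$ the rule $r$ produces $k(k-1)$ copies of $b$.
This number is even, so the replacement of $r$ is correct.
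\end{example}

To treat such cases, assume that $P$ is well-behaved. For $s$ closed for $P$, let
$[s;x]$ be the state with atoms $s+x$ whose tokens are those of all the instances
within the part $s$. The state $[s;0]$ is final. We say that $s$ \emph{absorbs}
$x$ if $[s;x]$ reaches $[s;0]$ in $P$.

If $s$ absorbs $x$, then the same derivation leads from $[s;x+y]$ to $[s;y]$. By
confluence we obtain
\begin{equation}\label{eq:abs}
\mbox{if $s$ absorbs $x$, then $s$ absorbs $x+y$ if and only if it absorbs $y$.}
\end{equation}
It is less clear that absorption survives in a larger state. The derivation may
remove atoms of $s$ and create them again, and the new copies then trigger
propagation rules together with the additional atoms.

\begin{lemma}\label{lem:absorb}
Let $P$ be well-behaved, let $s$ be closed for $P$ and let $s\preceq_1s'$. If $s$
absorbs $x$, then so does $s'$.
\end{lemma}

\begin{proof}
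The multiset $s'$ is closed as well. Let $\delta$ be a derivation from $[s;x]$ to
$[s;0]$. Performing $\delta$ in $[s';x]$ gives a state $\tau$ whose multiset of
atoms is $s'$. Consider an instance in $\tau$, of a rule $v$, which has no token.
We claim that $s$ absorbs $B_v$.

The instance contains an atom which was not in the original part $s'$, say a
copy of $a$. Since $\delta$ ends with the multiset $s$, it has removed one of the
original copies of $a$ in $s$. The head of $v$ is contained in $s'$, and hence in
$s$. So $v$ has an instance in the original part $s$ which uses that removed
copy.

Let $\sigma$ be $[s;x]$ without the token of this instance. The derivation
$\delta$ can be performed from $\sigma$. It still ends in $[s;0]$, because the
missing token mentions a removed atom. On the other hand, applying $v$ to
$\sigma$ gives $[s;x+B_v]$. By confluence $s$ absorbs $x+B_v$, and the claim
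follows from (\ref{eq:abs}).

Now apply all the instances in $\tau$ which have no token. We reach a state
$[s';y]$, and $s$ absorbs $y$ by the claim and (\ref{eq:abs}). If $x\neq0$, this
derivation from $[s';x]$ to $[s';y]$ has at least one step. We repeat the
argument with $y$ in the place of $x$. Since $P$ terminates, we eventually reach
$[s';0]$.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm:prop}
Correctness of replacement is decidable for plain, propositional, well-behaved
programs. When the replaced rule is not a propagation rule it is
EXPSPACE-complete, and hardness holds already with one single-headed
propagation rule.
\end{theorem}

\begin{proof}
If $\at{Unf}_P(r)\neq\emptyset$, then $r$ is weakly safe, because there are no
guards, and the replacement is correct. So assume that $P[r]=Q$. By an
\emph{answer of $Q$} we mean the answer of one of its outcomes.

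\smallskip\noindent\textbf{Non-propagation rules and failing rules.}
Let $r$ be of one of these kinds. The outcomes of $Q$ have no tokens of $r$. By
Lemma~\ref{lem:crit} the replacement is incorrect if and only if some answer of
$Q$ contains the head of $r$. By Lemmas~\ref{lem:moves} and~\ref{lem:short} it is
enough to consider sequences with at most $L(1)$ Freeze and Fire moves.

Start from $(0,0)$, guess the moves one at a time, and update $t$ to
$\varphi_\mu(s,t)$. By property (a) this least choice loses nothing. Accept if
$t=0$ and $s$ is closed for $Q$ and contains the head of $r$. All the numbers
involved are at most $L(1)^{2n+2}$, so they have $2^{O(n\log n)}$ bits. By
Savitch's theorem the problem is in EXPSPACE.

\smallskip\noindent\textbf{Non-failing propagation rules.}
In this case $P$ and $Q$ have the same closed multisets. An outcome of $Q$ with
answer $s$ has all its tokens except those of $r$. Applying the instances of $r$
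leads to $[s;N_r(s)B_r]$, and the only final state of $P$ with answer $s$ is
$[s;0]$. Call $s$ \emph{faulty} if it does not absorb $N_r(s)B_r$. By
Lemma~\ref{lem:crit}(1) the replacement is incorrect if and only if $Q$ has a
faulty answer.

Let $s$ be a faulty answer, so that $N_r(s)>0$. Lemmas~\ref{lem:moves}
and~\ref{lem:short} give an answer $s_0\preceq_1s$ obtained with at most $L(1)$
Freeze and Fire moves. Assume that $s_0$ is not faulty and put $M=N_r(s_0)$. Then
$1\leq M\leq L(1)^n$, and $s$ absorbs $MB_r$ by Lemma~\ref{lem:absorb}.

The same two lemmas give an answer $s_1\preceq_Ms$ obtained with at most $L(M)$
such moves. Since $N_r$ is monotone and has integer coefficients,
$N_r(s)=N_r(s_1)+jM$ for some $j\in\N$. If $s_1$ were not faulty, then $s$ would
absorb $N_r(s_1)B_r$ by Lemma~\ref{lem:absorb}, and hence $N_r(s)B_r$ by
(\ref{eq:abs}). Therefore $s_1$ is faulty.

So it is enough to examine the finitely many answers obtained with at most
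$L(L(1)^n)$ Freeze and Fire moves. They can be listed as in the first case. Each
of them is tested by running the well-behaved program $P$ from $[s;N_r(s)B_r]$.

\smallskip\noindent\textbf{Hardness.}
It is EXPSPACE-hard to decide whether a Petri net can reach, from a marking
$m_0$, a marking $m\geq m_1$, even when all numbers are written in unary
\cite{Lip76}. Regard the places as atoms. Let $Q$ be the switched program
\[
g\prop m_1,\qquad g\setminus\at{post},\at{tick}\simp\at{pre},\qquad
g\setminus\pi^{m_0(\pi)+1}\simp\false,
\]
with one rule of the second form for each transition $(\at{pre},\at{post})$ and
one of the third form for each place $\pi$. It terminates, since neither $g$ nor
$\at{tick}$ is ever created.

If $m_0$ reaches $m\geq m_1$ in $k$ steps, then the goal $g,(m-m_1),\at{tick}^k$
can run this sequence backwards to an outcome with answer $g,m_0$. Conversely,
take a derivation from a goal to an outcome containing $g$. It has at least one
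propagation step, and all such steps can be moved to the front. The remaining
steps run the net backwards from some $m\geq m_1$ to some $m'\leq m_0$. So $m'$
reaches $m$, and by monotonicity $m_0$ reaches a marking $\geq m_1$.
Lemma~\ref{lem:switch} completes the reduction, as EXPSPACE is closed under
complement.
\end{proof}

\section{Weakly safe replacement without confluence}\label{sec:weak}

So far we have kept confluence and dropped weak safety. We now do the opposite.
Neither arguments nor tokens are then needed for undecidability.

We use Jan\v{c}ar's method \cite{Jan95} for comparing two weak simulations of a
counter machine, in which the branching history is recorded in binary by weak
doubling. Two further requirements have to be met here. The program must
terminate from every state, and the comparison must be valid for every goal.

\begin{theorem}\label{thm:weak}
Correctness of the replacement of a weakly safe rule is $\Pi^0_1$-complete for
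plain, terminating, propositional programs which have only simplification rules.
\end{theorem}

\begin{proof}
\textbf{The program.} Fix $n\geq1$. The atoms are $\at{go}$, $\at{tick}$, the
counter atoms $c_1,c_2$, the atoms $u,v,w$, and the \emph{control atoms}
$\at{dbl}_q^e$ and $\at{run}_q^e$. Here $q$ is a state of $\M$, and the
superscript $e\in\{0,1\}$ is a mode. The \emph{machine rules} are the following,
for $q\neq h$, \emph{each with one additional atom $\at{tick}$ in its head}:
\[
\begin{array}{lll}
\mbox{doubling:} & \at{dbl}_q^e,u\simp\at{dbl}_q^e,v,v, & \at{dbl}_q^e\simp\at{run}_q^e,\\[2pt]
 & \at{run}_q^e,v\simp\at{run}_q^e,u,\\[2pt]
\mbox{increment:} & \at{run}_q^e\simp\at{dbl}_{q'}^e,c_i,u,w,\\[2pt]
\mbox{test:} & \at{run}_q^e,c_i\simp\at{dbl}_{q''}^e,u,w,\quad & \at{run}_q^e\simp\at{dbl}_{q'}^e,w,\\[2pt]
\mbox{test, changing mode:} & \at{run}_q^0,c_i\simp\at{dbl}_{q'}^1,c_i,w,\\[2pt]
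\mbox{exit:} & \at{dbl}_h^1\simp\true.
\end{array}
\]
Thus the zero branch of a test can always be taken, and the mode can change only
when this branch is taken wrongly.

The remaining rules use no ticks. We have $\kappa\simp\false$ for every control
atom $\kappa$. Let $I_e$ consist of $\at{dbl}_{q_0}^e$ and $n$ copies of $c_1$. We
also have
\[
r@\,\at{go}\simp I_1,\qquad\at{go}\simp I_0,\qquad\at{go},a\simp I_1,a,
\]
with one rule of the last form for each atom $a\neq\at{tick}$ of the program.
Call this program $P$. As before we ignore the inert parts of a goal.

Each non-failing step decreases lexicographically the pair formed by the number
of $\at{go}$ atoms and the number of ticks, so $P$ terminates. The only unfolding
of $r$ uses $\at{dbl}_{q_0}^1\simp\false$. It is a failing rule without guard, so
$r$ is weakly safe. The programs $P$ and $P[r]$ have the same final states, and
hence $\QA_{P[r]}(G)\subseteq\QA_P(G)$ by Proposition~\ref{prop:sim}. We show
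that equality holds for all $G$ if and only if $\M$ does not halt from $(n,0)$.

\smallskip\noindent\textbf{The machine does not halt.}
Take a derivation of $P$ which ends in a final state. Consider a step with $r$
from a state which contains, besides the removed $\at{go}$, some atom
$a\neq\at{tick}$. This step can also be made with the rule
$\at{go},a\simp I_1,a$.

Any other step with $r$ starts from a state $\at{go},\at{tick}^k$, and no $\at{go}$
occurs afterwards. If the derivation ends in failure, we use the unfolding of $r$
at this point. Otherwise its single control atom is eventually removed by the
exit rule. Since $\M$ does not halt, some zero branch was taken while the tested
counter was positive. In $P[r]$ we apply $\at{go}\simp I_0$ and copy the steps in
mode $0$ up to the first such branch. There we use the rule which changes the
mode, and then we copy the remaining steps. This reaches the same final state.

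\smallskip\noindent\textbf{The machine halts.}
Suppose that it executes $m$ instructions. Let $b_j^*=0$ if the $j$-th of them
takes a zero branch, and $b_j^*=1$ otherwise. Put $N=\sum_{j=1}^mb_j^*2^{m-j}$.
The \emph{code} of a state is its total number of atoms $u$ and $v$.

For $k$ large enough, $P$ can start from $\at{go},\at{tick}^k$ with $r$ and follow
$\M$ faithfully. Before each instruction it turns every $u$ into two copies of
$v$, and then every $v$ into $u$. After the exit it has a non-failed answer with
code $N$ and with $m$ copies of $w$.

Assume that $P[r]$ gives the same answer for this goal. Its derivation starts
with $\at{go}\simp I_0$ and executes exactly $m$ instructions, as $w$ counts them.
Let $b_1,\dots,b_m$ be their bits, defined as above. In order to exit the
derivation has to change mode, so it deviates from the computation of $\M$. The
first deviation, at instruction $j$ say, must be a zero branch taken on a
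positive counter. Hence $b_j=0$, $b_j^*=1$, and the earlier bits agree.

Between two instructions the code at most doubles, and instruction $l$ adds $b_l$
to it. After the last instruction the code does not change, since $h$ has no
doubling rules. The final code is therefore at most $\sum_lb_l2^{m-l}<N$, which
is a contradiction.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have studied when one can decide whether a CHR rule may be replaced by its
unfoldings. For plain, function-free, well-behaved programs this is decidable in
the propositional case and undecidable as soon as unary constraints are allowed.
The theorem on weakly safe replacement in \cite{GMT08} assumes, besides
termination, both confluence and weak safety. If either of these two assumptions
is dropped, then no algorithm recognizes all the correct replacements. In
Sections~\ref{sec:unary} and~\ref{sec:prop} the rules in the hard instances have
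no unfoldings, so those lower bounds also hold for the simple deletion of a rule.

The closest earlier results, apart from \cite{GMT08,GMTW15}, are the equivalence
test of \cite{AF99} and its use for removing redundant rules in \cite{AF04}.
Corollary~\ref{cor:equiv} concerns equivalence on all goals, which is the form in
which \cite{SWSK10} presents the notion, for programs with propagation rules and
a token store. In this setting Example~\ref{ex:small} shows that running the
minimal states as goals is not sufficient, and the corollary shows that no other
algorithm can take the place of this test. Our results do not affect the test
for programs without propagation rules. They also do not exclude tests for an
equivalence which quantifies over all token stores, and
Proposition~\ref{prop:min} gives one for replacement.

Duck, Stuckey and Sulzmann \cite{DSS07} observed that states which no goal can
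reach distort the confluence test. Our constructions exploit the same gap between
states and goals, for programs which are confluent on all states. Decidability of
termination from a given goal, in fragments of CHR, is studied in \cite{GMMS10},
and the connection between CHR and Petri nets in \cite{Bet07}.

From the theory of Petri nets we have taken Hack's nets for polynomials,
Rackoff's induction, Lipton's lower bound and Jan\v{c}ar's coding of
computations. The Gain move is analogous to the incrementing errors of counter
automata \cite{DL09}. What we add to these tools is the use of the token store to
constrain arbitrary goals (Sections~\ref{sec:binary} and~\ref{sec:unary}), and
its elimination in the propositional case
(Lemmas~\ref{lem:moves}, \ref{lem:short} and~\ref{lem:absorb}).

Some questions on propositional programs remain open. We have not determined the
complexity of replacing a propagation rule. Theorem~\ref{thm:prop} assumes a plain
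input program, and an extension to non-empty local token stores would cover the
later steps of a transformation sequence. Finally, we do not know whether
equivalence on goals is decidable for two arbitrary well-behaved propositional
programs with a token store.

\end{document}
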